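# Competing Risks Are Asymptotically Least Favourable for Spearman Screening of Monotone Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Spearman rank correlation screening assume that marginal correlations are not too small. We ask how small they can be when the response is stochastically increasing in $s$ covariates that are independent or totally positive (MTP$_2$). The smallest possible value of the largest Spearman correlation is $\{3/2+o(1)\}T/s$ as $s\to\infty$, uniformly in the Azadkia–Chatterjee coefficient $T$ of the model. No symmetry or regression form is assumed. With a censored version of $T$, the result holds for imputed ranks, uniformly over independent censoring laws. Competing risks attain the constant. For independent covariates without noise or censoring, we show that every asymptotically extremal sequence of models approaches a two-sided competing-risks model. When the inactive covariates are independent noise, we also obtain the sharp worst-case sample size for ultrahigh-dimensional Spearman screening to find an active covariate.

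## 1 Introduction

Survival studies often record far more covariates than subjects, and a common first step is to rank the covariates by a marginal utility (Fan and Lv 2008). Rank-based utilities include Kendall's correlation (Li et al. 2012), its censored version (Song et al. 2014), and the Spearman utility
$$\omega_k=E\{F_k(X_k)F(Y)\}-1/4$$
of Wang, Yan and Yan (2023), who impute the ranks of censored responses. They motivate $\omega_k$ by its sensitivity to monotone relationships and report good performance under heavy censoring.

However, their sure-screening theorem assumes a lower bound on $|\omega_k|$, and their bound on the selected model size is expressed through $\sum_k|\omega_k|$. What does monotonicity itself imply about these quantities? One active covariate may have a negligible effect, so the weakest utility cannot be bounded below. We ask how small *all* the utilities can be at once, which models make them that small, and what censoring costs.

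The closest results concern one covariate. Ansari and Rockel (2025) proved that Chatterjee's coefficient is at most the absolute Spearman correlation under stochastic monotonicity. Rockel (2026) gave further bounds of this type under positive dependence. For $s$ independent covariates, the triangle inequality extends the first bound to $\sum_k|\rho_k|\ge T$, where $\rho_k=12\omega_k$. Equality holds for $Y=X_1$, so a better constant must exploit the absence of a dominant covariate.

For Boolean functions, that absence yields a logarithmic gain (Kahn, Kalai and Linial 1988; Bourgain et al. 1992). Spearman's correlation, though, is an average of variance influences, for which the gain fails on continuous spaces (Keller 2011). We show that the gain is exactly a factor $3/2$.

Our contributions are as follows.

- We find the asymptotically weakest signal in increasing models with independent or MTP$_2$ covariates, at every noise level and under every independent censoring law.
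- We determine the structure of asymptotically extremal models with independent covariates, no noise and no censoring.
- With independent inactive covariates, we derive the sharp threshold for a first correct discovery, including its dependence on censoring.

## 2 Screening Procedures

Let $Y,X_1,\dots,X_p$ have continuous distribution functions $F,F_1,\dots,F_p$, and put $V=F(Y)$ and $U_k=F_k(X_k)$. We observe $\boldsymbol X$, $Y^*=Y\wedge C$ and $\delta=I(Y\le C)$. The conditional law of $Y$ depends only on the covariates in the active set $\mathcal D=\{1,\dots,s\}$.

Under independent censoring, the imputed rank $E(V\mid Y^*,\delta)$ is
$$\mathcal F=\delta F(Y^*)+(1-\delta)\{1+F(Y^*)\}/2 ,$$
an affine version of the score of Peto and Peto (1972). Define
$$\rho_k=12\,\mathrm{cov}(U_k,\mathcal F),\qquad R=\sum_{k\in\mathcal D}|\rho_k|,\qquad r=\max_{k\in\mathcal D}|\rho_k| .$$
For $C=\infty$ we have $\rho_k=12\omega_k$. Wang, Yan and Yan also condition on $X_k$ when imputing, which leaves the population utility equal to $\omega_k$. The case $C=\infty$ of our population results therefore applies to their utility. The version above remains identified when follow-up ends before the support of $Y$ does.

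From $n$ independent observations, we rank the covariates by the absolute value of
$$\widehat\rho_k=\frac{12}{n}\sum_{i=1}^n\{\widehat F_k(X_{ki})-\tfrac12\}(\widehat{\mathcal F}_i-\tfrac12).$$
Here $\widehat F_k$ is the empirical distribution function, and $\widehat{\mathcal F}_i$ uses the Kaplan–Meier estimator of $F$.

We also need a measure of joint signal. For $b\in[0,1]$, let $V_b=V$ if $V\le b$, and otherwise draw $V_b$ afresh from the uniform law on $[b,1]$. Then $V_b$ is uniform on $[0,1]$. With $B=F(C)$, define
$$T_b=6\int_0^1\mathrm{var}\{\mathrm{pr}(V_b\le v\mid \boldsymbol X)\}\,dv,\qquad T=E\,T_B .$$
Without censoring, $T$ is the coefficient of Azadkia and Chatterjee (2021). The conditional distribution functions of $V_b$ and $V$ agree on $[0,b]$, and
$$\mathrm{pr}(V_b\le v\mid\boldsymbol X)-v=\frac{1-v}{1-b}\{\mathrm{pr}(V\le b\mid\boldsymbol X)-b\},\qquad v>b. \tag{1}$$
Since $\mathrm{var}\{\mathrm{pr}(V\le v\mid\boldsymbol X)\}\le v(1-v)$, integration gives
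$$T\le T_{\max}:=1-E(1-B)^2,$$
with equality when $Y$ is a function of $\boldsymbol X$. Finally, put $\sigma^2=12\,\mathrm{var}(\mathcal F)=1-E(1-B)^3$.

## 3 Theoretical Properties

We use the following conditions. The first two need only hold after one common choice of sign changes of the covariates, which we make throughout.

**(M1)** $\mathrm{pr}(Y\le y\mid \boldsymbol X_{\mathcal D}=x)$ is nonincreasing in each coordinate of $x$.

**(M2)** The active covariates are independent, or they have a positive density $q$ on a product of intervals satisfying $q(x\vee x')q(x\wedge x')\ge q(x)q(x')$ (MTP$_2$).

**(M3)** $C$ is independent of $(\boldsymbol X,Y)$. The value $C=\infty$ is allowed.

Condition (M1) covers linear transformation models, single-index models with a monotone link, and monotone additive models. Some restriction like (M2) is necessary: if $Y=X_1-X_2$ for standard Gaussian covariates with correlation near one, then $T=1$ while $r$ is near zero.

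**Theorem 1 (Weakest signal).**

(i) *Under (M1)–(M3), if $T>0$, then*
$$R\ \ge\ \tfrac32T-\min\left\{\tfrac73\,T(r/T)^{1/7},\ 3r^{1/3}\right\},\tag{2}$$
*and consequently*
$$r\ \ge\ \frac{3T}{2s}\,(1-2s^{-1/7}).\tag{3}$$

(ii) *For every $s$, every continuous $F$, every censoring law and every $T\in(0,T_{\max}]$, some model satisfying (M1)–(M3), with independent covariates, has $r\le 3T/(2s)$.*

A single covariate can explain the response with $R=T$, but spreading the signal thinly forces $R$ up to about $3T/2$. The relative error in (3) does not depend on $T$ or on the censoring law, so the censoring rate may tend to one.

The next result describes the extremal models. Put $h_k(u)=E(2V-1\mid U_k=u)$. Let $H$ be the entry of largest absolute value among $h_1(U_1),\dots,h_s(U_s)$, with ties broken by index.

**Theorem 2 (Rigidity).** *Consider a sequence of uncensored models in which $Y$ is a nondecreasing function of independent covariates. If $r\to0$ and $R\to3/2$, then, for an independent copy $(Y',H')$ of $(Y,H)$,*
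$$\mathrm{pr}\{(Y-Y')(H-H')>0\}\to1 .$$

By (2), the hypotheses on $r$ and $R$ hold whenever $s\to\infty$ and $sr\to3/2$ in such models. The rank of the response is then asymptotically decided by the one covariate with the most extreme effect, harmful or protective. Example 2 below shows that models of this form do reach the bound.

**Theorem 3 (Screening threshold).** *Fix $F$, the law of $C$, and $T_*\in(0,T_{\max}]$. Assume (M1)–(M3), and let the inactive covariates be independent of each other and of $(\boldsymbol X_{\mathcal D},Y,C)$. Suppose that $s\to\infty$, $(\log n)^2=o(\log p)$, and*
$$n\sim\alpha\,\frac{8\sigma^2}{9T_*^2}\,s^2\log p$$
*for a constant $\alpha>0$. The following hold with probability tending to one.*

(i) *If $\alpha>1$, then in every sequence of models with $T\ge T_*$, the top-ranked covariate is active. If the active $|\rho_k|$ are equal, all active covariates rank ahead of all inactive ones.*

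(ii) *If $\alpha<1$, then in some sequence of models with $T=T_*$, none of the $n$ top-ranked covariates is active.*

This threshold concerns Spearman screening, not arbitrary procedures. For a noiseless response censored at a fixed time with censoring rate $c$, it is multiplied by $(1-c^3)/(1-c^2)^2$ relative to complete data. At the rates 45% and 65% considered by Wang, Yan and Yan, the factors are 1.43 and 2.17. Counting observed failures alone would suggest 1.82 and 2.86.

## 4 Examples

In this section $U_1,\dots,U_s$ are independent.

**Example 1 (Competing risks).** Let $V^0=1-(1-\min_kU_k)^s$. Then
$$2\,\mathrm{cov}\{U_k,I(V^0>v)\}=(1-v)-(1-v)^{1+1/s}.$$
Using (1), integrating, and applying Bernoulli's inequality gives
$$12\,\mathrm{cov}(U_k,V^0_b)=\frac{3}{2s+1}\{1-(1-b)^{2+1/s}\}\le\frac3{2s}\{1-(1-b)^2\}.$$
Now take $Y=F^{-1}(V^0_a)$, so that the covariates stop acting after the $a$th quantile. Given $\boldsymbol X$, the variable $(V^0_a)_b$ has the law of $V^0_{a\wedge b}$. Hence $T=1-E(1-a\wedge B)^2$ and $r\le3T/(2s)$. As $a$ runs through $[0,1]$, $T$ runs through $[0,T_{\max}]$. This proves Theorem 1(ii).

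**Example 2 (Two-sided competing risks).** Let the $\varphi_k$ be strictly increasing, and let the uncensored response $Y$ be the entry of largest absolute value among the $\varphi_k(U_k)$. We claim that $R\le3/2$.

By (4) below, $\rho_k/3$ is the probability that resampling $U_k$ changes $\mathrm{sgn}(Y-Y')$. A change requires the old or the new entry to have the largest absolute value of all $2s+1$ entries. In either case it occurs with probability $1/2$, by symmetry between the two remaining vectors. Thus $\rho_k/3$ is at most the probability that $\varphi_k(U_k)$ has the largest absolute value of the original $2s$ entries. These probabilities sum to $1/2$.

**Example 3 (Priority list).** The error term in (2) cannot be dropped. Put $x_1=1$, and define $x_j>1$ by $x_{j-1}=x_j(1-1/x_j)^{2/3}$. With $a_j=(1-1/x_j)^{1/3}$ and $V^{[1]}=U_1$, let
$$V^{[j]}=\begin{cases}U_j,&U_j\le1-a_j,\\ 1-a_j+a_jV^{[j-1]},&U_j>1-a_j.\end{cases}$$
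This response is uniform and monotone. Covariate $j$ has correlation $1-a_j^3$, and the earlier correlations are multiplied by $a_j^2$. By induction, all correlations of $V^{[s]}$ equal $1/x_s$.

Since $x_j-x_{j-1}=2/3+1/(9x_j)+O(x_j^{-2})$, we have $x_s=\frac23s+\frac16\log s+O(1)$. Without censoring, therefore, $T=1$ and
$$R=\tfrac32-\tfrac14r\log(1/r)+O(r).$$

## 5 Conclusion

Under (M1)–(M3), monotonicity guarantees a Spearman signal of asymptotic size $3T/(2s)$, and competing risks show that no more can be guaranteed. The error terms proved here are not small for moderate $s$, and we have not determined their true order. For $T=1$, the best error in (2) has order between $r\log(1/r)$ and $r^{1/3}$. Whether Example 3 minimizes $r$ for every $s$ remains open.

## Appendix A. Proof of Theorem 1(i)

### A.1 Two bounds at a fixed censoring time

Assume first that $U=(U_1,\dots,U_s)$ has independent coordinates, and fix $b$. By (1), $V_b$ is stochastically increasing in $U$. Its conditional quantile function gives a representation $V_b=f(U,Z)$, with $f$ nondecreasing and $Z$ an independent uniform variable. Define
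$$d_{k,u}(v)=\mathrm{pr}(V_b\le v\mid U_k=u)-v,\qquad i_k(v)=\int_0^1(1-2u)\,d_{k,u}(v)\,du,$$
$$\rho_{k,b}=12\,\mathrm{cov}(U_k,V_b)=6\int_0^1i_k,\qquad R_b=\sum_k\rho_{k,b},\qquad r_b=\max_k6\int_0^bi_k .$$

For nondecreasing $h$, we have $E|h(U_k)-h(U_k')|=4\,\mathrm{cov}\{U_k,h(U_k)\}$. Let a superscript $(k)$ or $(Z)$ denote resampling of $U_k$ or $Z$. This identity and the definition of $T_b$ give
$$\rho_{k,b}=3E|V_b-V_b^{(k)}|,\qquad 1-T_b=3E|V_b-V_b^{(Z)}|.\tag{4}$$
The same identity and Jensen's inequality give
$$\int_0^1|d_{k,u}(v)|\,du\le2i_k(v).\tag{5}$$

**Lemma 1.** $R_b\ge\frac32T_b-2(r_bT_b)^{1/3}$.

*Proof.* Take an independent copy $(U',Z')$ with response $V_b'$. For a nondecreasing $\psi:\mathbb R\to[-1,1]$, put $\Psi=\psi(V_b-V_b')$. Let $\Psi^k$ and $\Psi^Z$ be its values after exchanging $U_k$ with $U_k'$, or $Z$ with $Z'$.

An exchange can be made by three resamplings, using a spare value:
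$$(z,z')\to(z'',z')\to(z'',z)\to(z',z).$$
At each step, the unchanged response is uniform and independent of the old and new values of the other response. Also $\int|\psi(a-v)-\psi(a'-v)|\,dv\le2|a-a'|$. Hence (4) gives
$$\tau_k:=\tfrac12E|\Psi-\Psi^k|\le\rho_{k,b},\qquad\tfrac12E|\Psi-\Psi^Z|\le1-T_b.\tag{6}$$
For $\psi=\mathrm{sgn}$, this is the Kendall–Spearman inequality of Capéraà and Genest (1993).

Now choose $\psi(z)=E\,\mathrm{sgn}(z-t)$, where $t$ has density $\lambda^{-1}(1-|t|/\lambda)_+$. Then $\psi$ is odd, $|\psi''|\le2/\lambda^2$, and $\int(1-|\psi|)=2\lambda/3$. Each exchange preserves the joint law, and exchanging all coordinates negates $\Psi$. Since $V_b-V_b'$ has density at most one,
$$1-2\lambda/3\le E|\Psi|\le\sum_k\tau_k+1-T_b.\tag{7}$$

By monotonicity, $\tau_k=E\{\mathrm{sgn}(U_k-U_k')\Psi\}$. Write the two conditional distribution functions as $v+d_{k,u}(v)$ and $v'+d_{k,u'}(v')$, and integrate by parts:
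$$\tau_k=2\int_0^1\{\psi(v)-\psi(v-1)\}\,i_k(v)\,dv-\iint\psi''(v-v')A_k(v,v')\,dv\,dv',$$
where
$$A_k(v,v')=\iint\mathrm{sgn}(u-u')\,d_{k,u}(v)\,d_{k,u'}(v')\,du\,du'.$$
The first term is at most $4\int i_k=\frac23\rho_{k,b}$. By (5), $|A_k(v,v')|\le4i_k(v)i_k(v')$. If $v,v'>b$, then (1) makes both factors multiples of $d_{k,\cdot}(b)$, so $A_k(v,v')=0$ by antisymmetry. Therefore
$$\tau_k\le\frac23\rho_{k,b}+\frac{4}{9\lambda^2}\,r_b\,\rho_{k,b}.\tag{8}$$

We may assume $R_b\le\frac32T_b$. Then (7) and (8) give $R_b\ge\frac32T_b-\lambda-r_bT_b/\lambda^2$. Take $\lambda=(r_bT_b)^{1/3}$, or let $\lambda\downarrow0$ if this is zero. ∎

A second bound handles weak signals.

**Lemma 2.** $R_b\ge\frac32T_b-\frac32T_b^{3/2}$.

*Proof.* Let $Q(v)=\mathrm{pr}(V_b\le v\mid U)$, and let $Q'$ be an independent copy. Put
$$L=2\int_0^1|Q(v)-v|\,dv,\qquad\Delta=2\int_0^1|Q-Q'| .$$
Changing one coordinate at a time gives $E\Delta\le4\sum_k\int i_k=\frac23R_b$. Jensen's inequality gives $E(\Delta\mid U)\ge L$.

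Form a graph on $[0,1]$ by joining $v<w$ when $w<Q(v)$ or $Q(w)<v$. Its edge density is $L$, so $L\le1$. Any point between the ends of an edge completes a triangle, so the triangle density is $3\int\{Q(v)-v\}^2dv$. By Cauchy–Schwarz, triangle density is at most edge density to the power $3/2$. Thus $T_b\le2EL^{3/2}$.

Using $\sqrt L+\sqrt{L'}\le1+\sqrt{LL'}$ and $\Delta\le L+L'$, we get
$$2EL^{3/2}\le E\{\Delta(\sqrt L+\sqrt{L'})\}\le\tfrac23R_b+2EL^{3/2}\,E\sqrt L .$$
We may assume $R_b\le\frac32T_b$, and then $E\sqrt L\le\sqrt{E\Delta}\le\sqrt{T_b}$. Hence $\frac23R_b\ge T_b(1-\sqrt{T_b})$. ∎

### A.2 Random censoring

The geometric mean of the two error bounds, with weights $3/7$ and $4/7$, gives
$$\tfrac32T_b-R_b\le2T_b\,r_b^{1/7}.\tag{9}$$
Since $\mathcal F=E(V_B\mid\boldsymbol X,Y,C)$, we have $\rho_k=E\rho_{k,B}$.

Let $G(b)=\mathrm{pr}(B\ge b)$. The functions $i_k$ are nonnegative, and their values on $[0,b]$ are the same for all censoring levels above $b$. Hence $r\ge G(b)r_b$. Moreover, $T_B\le1$ and $\mathrm{pr}\{G(B)\le x\}\le x$, so
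$$E\{T_B\,G(B)^{-1/7}\}\le\int_0^\infty\min(T,y^{-7})\,dy=\tfrac76T^{6/7},\qquad E\,G(B)^{-1/3}\le\tfrac32 .$$
Averaging (9) and Lemma 1 over $B$ proves (2) for independent covariates.

### A.3 Dependent covariates

We use three facts from Karlin and Rinott (1980). Marginals and conditionals of an MTP$_2$ density are MTP$_2$. Under such a density, bounded nondecreasing functions have nonnegative covariance. Their conditional expectations given any set of coordinates are nondecreasing.

Let $W_k$ be the conditional distribution function of $X_k$ given $X_1,\dots,X_{k-1}$, evaluated at $X_k$. A similar sequential encoding is used for binary variables by Duminil-Copin, Raoufi and Tassion (2019). The $W_k$ are independent uniforms, and $\boldsymbol X_{\mathcal D}$ is a nondecreasing, invertible function of $W$. So (2) applies to $W$, with the same $T$ and with correlations $\rho_k^W\ge0$.

The functions $\varphi=E(\mathcal F\mid\boldsymbol X_{\mathcal D})$ and $m(X_k)=E(\varphi\mid X_k)$ are nondecreasing. For fixed $X_k$, the variable $W_k$ is nonincreasing in the other covariates. The conditional covariance inequality, followed by the rearrangement inequality, yields
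$$E(W_k\varphi)\le E\{W_k\,m(X_k)\}\le E\{U_k\,m(X_k)\}=E(U_k\varphi).$$
Thus $\rho_k^W\le\rho_k$, and (2) follows because its error term increases with $r$.

Finally, (3) is immediate if $r>3T/(2s)$. Otherwise use $R\le sr$ and $r/T\le3/(2s)$ in (2), noting that $\frac{14}9(3/2)^{1/7}<2$. ∎

## Appendix B. Proof of Theorem 2

Here $b=1$ and $V=f(U)$. The letter $K$ denotes absolute constants. Step 1 is a dictatorship argument in the spirit of Friedgut, Kalai and Naor (2002). Step 4 uses the feasibility inequality familiar from reduced-form auctions (Border 1991).

**Step 1: one covariate decides a typical comparison.** With $\lambda=r^{1/3}$, (8) gives $\sum_k\tau_k\le1+o(1)$. Put $\epsilon_k=\mathrm{sgn}(U_k-U'_k)$. By averaging, there is a $t\in[-\lambda,\lambda]$ such that $g=\mathrm{sgn}(V-V'-t)$, with $\mathrm{sgn}\,0=1$, satisfies $\sum_kE(\epsilon_kg)\le1+o(1)$.

Let $J_k$ be the unordered pair $\{U_k,U_k'\}$. Given $J=(J_k)$, the signs $\epsilon$ are uniform and $g$ is a nondecreasing Boolean function of them. So $\pi_k=E(\epsilon_kg\mid J)$ is the conditional probability that flipping $\epsilon_k$ changes $g$. By (6), $E\pi_k\le r$. The mean $\mu=E(g\mid J)$ satisfies $E|\mu|\le\mathrm{pr}(|V-V'|\le\lambda)\to0$.

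The Fourier formula for total influence and Parseval's identity give
$$\sum_k\pi_k=\sum_S|S|\,\widehat g(S)^2\ge2(1-\mu^2)-\sum_k\pi_k^2 .$$
It follows that
$$\sum_kE\pi_k\to1,\qquad\sum_kE\{\pi_k(1-\pi_k)\}\to0.\tag{10}$$

Say that $k$ *wins* if $\pi_k>3/4$. There is at most one winner, since $\sum_k\pi_k^2\le1$. Put $\chi_k=(4\pi_k-3)_+$ and fix $\gamma\in(0,1]$. Each of $I(k\text{ wins})$, $\chi_k$ and $\chi_k^{1+\gamma}$ differs from $\pi_k$ by at most $K\pi_k(1-\pi_k)$. By (10), with probability tending to one there is a winner $\kappa$, and
$$\mathrm{sgn}(V-V')=g=\epsilon_\kappa.\tag{11}$$

**Step 2: a one-coordinate estimate.** Fix $j$ and $J_{-j}$. In this step, expectations are over $(u,u')=(U_j,U_j')$. Let $N(u,u')$ indicate that $j$ does not win, and set
$$\beta_j=1-EN,\qquad\eta_j=E(\pi_jN),\qquad\mathcal E_j(\chi)=\sum_{k\ne j}\{E\chi_k^{1+\gamma}-(E\chi_k)^{1+\gamma}\}.$$
We claim that
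$$\mathcal E_j(\chi)\le\min\{\gamma,\ \gamma\beta_j+K\beta_j^2\}+K\eta_j.\tag{12}$$

Write $\chi(u,u')=(\chi_k)_{k\ne j}$. Let $e(u)=\chi(u,u)$ be its value when both copies receive $u$ in coordinate $j$. Each of these vectors has at most one nonzero entry. The value of $g$ at $(u,u)$ lies between its values at $(u,u')$ and $(u',u)$. Hence $|\pi_k(u,u')-\pi_k(u,u)|\le\pi_j(u,u')$ for $k\ne j$. Since $\chi=0$ when $N=0$,
$$E\|\chi-e(u)N\|_1\le8\eta_j,\qquad E\{\|e(u)-e(u')\|_1N\}\le16\eta_j.\tag{13}$$
On vectors with entries in $[0,1]$, the functional $\mathcal E_j$ is 4-Lipschitz for the norm $E\|\cdot\|_1$. We use two approximations to $\chi$.

First take the entries $\min\{e_k(u),e_k(u')\}N$. By (13), the error is at most $K\eta_j$. Their means $q_k$ satisfy $\sum_k\sqrt{q_k}\le\sum_k\mathrm{pr}(e_k>0)\le1$. The value of $\mathcal E_j$ at this approximation is therefore at most
$$\sum_k(q_k-q_k^{1+\gamma})\le\gamma\sum_kq_k\log(1/q_k)\le\gamma\sum_k\sqrt{q_k}\le\gamma .$$

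Second, by Markov's inequality choose $w$ such that
$$\mathrm{pr}\{N(u,w)=0\}\le3\beta_j,\qquad E\{\|e(u)-e(w)\|_1N(u,w)\}\le48\eta_j .$$
Outside an event of probability at most $9\beta_j^2$, either $N(u,w)=1$ or $N(u',w)=1$. The triangle inequality and (13) then show that $e(w)N(u,u')$ approximates $\chi$ within $K(\eta_j+\beta_j^2)$. Its $\mathcal E_j$-value is at most $(1-\beta_j)-(1-\beta_j)^{1+\gamma}\le\gamma\beta_j$. This proves (12).

**Step 3: tensorization.** For a nonnegative function $\phi$ of independent variables, Latała and Oleszkiewicz (2000) proved that
$$E\phi^{1+\gamma}-(E\phi)^{1+\gamma}\le\sum_jE\{E_j\phi^{1+\gamma}-(E_j\phi)^{1+\gamma}\},$$
where $E_j$ integrates coordinate $j$. Apply this to $\chi_k$ conditionally on $J_k$, and sum over $k$. Put $\theta_k=E(\pi_k\mid J_k)$. By (10), $\sum_jE\eta_j\to0$, and (12) yields
$$1-\sum_kE\theta_k^{1+\gamma}\le\sum_jE\min\{\gamma,\gamma\beta_j+K\beta_j^2\}+o(1).\tag{14}$$

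The minimum is at most $K\sqrt\gamma\,\beta_j$, and $\sum_jE\beta_j\le1$. Thus
$$(1-r^{\gamma/2})\sum_kE\{\theta_kI(\theta_k\le\sqrt r)\}\le K\sqrt\gamma+o(1).$$
Since $\gamma$ is arbitrary, the sum on the left tends to zero.

Markov's inequality gives $\mathrm{pr}(\theta_j>\sqrt r)\le\sqrt r$, and $\theta_j$ is independent of $J_{-j}$. Therefore
$$\beta_j\le\sqrt r+\mathrm{pr}(j\text{ wins},\ \theta_j\le\sqrt r\mid J_{-j}),$$
and so
$$\sum_jE\beta_j^2\le\sqrt r+\tfrac43\sum_jE\{\theta_jI(\theta_j\le\sqrt r)\}\to0 .$$
Returning to (14), we obtain
$$\liminf\sum_kE\theta_k^{1+\gamma}\ge1-\gamma,\qquad0<\gamma\le1.\tag{15}$$

**Step 4: the winner maximizes $\theta_k$.** Let $\Theta=\theta_\kappa$, with $\Theta=0$ if there is no winner, and let $M=\max_k\theta_k$. For bounded $\phi$, (10) gives
$$E\phi(\Theta)=\sum_kE\{\theta_k\phi(\theta_k)\}+o(1).$$
Pass to a subsequence along which $\Theta$ converges in law to $\nu$. By (15), $\int\gamma^{-1}(1-y^\gamma)\,d\nu\le1$. Letting $\gamma\downarrow0$ shows that $\nu\{0\}=0$ and $\int\log(1/y)\,d\nu\le1$.

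The $\theta_k$ are independent and $\max_kE\theta_k\to0$. Their point process therefore converges to a Poisson process on $(0,1]$ with intensity $d\nu(y)/y$. Let $\Lambda(y)$ be the intensity of $(y,1]$. From $\Theta\le M$ we get
$$\nu[0,y]\ge e^{-\Lambda(y)},\qquad y>0.\tag{16}$$
In particular, the total intensity is infinite.

Let $x:(0,\infty)\to(0,1]$ be the nonincreasing function that carries Lebesgue measure to this intensity. Then $x$ is a probability density and $\int x\log(1/x)\le1$. Inequality (16) and its left limits say that $\int_z^\infty x\ge e^{-z}$ at $z=\Lambda(y)$ and at $z=\Lambda(y-)$. Between these values the left side is linear and the right side is convex, so the inequality holds for all $z$. Since $\log(1/x)$ is nondecreasing,
$$1\ge\int x\log\frac1x\ge\int e^{-z}\log\frac1{x(z)}\,dz=1+\int e^{-z}\log\frac{e^{-z}}{x(z)}\,dz .$$
The last integral is a relative entropy, so $x(z)=e^{-z}$.

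Thus, along every such subsequence, $\Theta$ and $M$ are both asymptotically uniform. As $\Theta\le M$, we have $M-\Theta\to0$ in probability. The limiting Poisson process has no ties. Hence $\theta_\kappa$ exceeds every other $\theta_k$ by a margin that is bounded away from zero in probability.

**Step 5: from pairs to individuals.** Put $\zeta_k(u)=\sup_v|d_{k,u}(v)|$. Since $d_{k,u}(v)+v$ is a distribution function,
$$\int|d_{k,u}|\ge\zeta_k(u)^2/2,\qquad\int d_{k,u}^2\ge\zeta_k(u)^3/3 .$$
For $a>0$, (5) gives $\mathrm{pr}(\zeta_k>a)\le r/a^2$. Bessel's inequality $\sum_kE\,d_{k,U_k}(v)^2\le v(1-v)$ gives $\sum_k\mathrm{pr}(\zeta_k>a)\le1/(2a^3)$. Hence $\sum_k\mathrm{pr}(\zeta_k>a)^2\to0$, and
$$\max_k\min\{\zeta_k(U_k),\zeta_k(U_k')\}\to0\quad\text{in probability}.$$

We have $|h_k|\le2\zeta_k$. Also $E(g\mid U_k=u,U_k'=u')$ equals $h_k(u)+O\{\zeta_k(u')+\lambda\}$, and likewise equals $-h_k(u')+O\{\zeta_k(u)+\lambda\}$. The quantity $\theta_k$ is half the absolute difference between this conditional expectation at $(u,u')$ and at $(u',u)$. So, uniformly in $k$, one of $h_k(U_k),h_k(U_k')$ is $o_P(1)$ and the other has absolute value $\theta_k+o_P(1)$.

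By Step 4, with probability tending to one the largest of these $2s$ absolute values is unique and has index $\kappa$. Since $h_\kappa$ is nondecreasing, $\mathrm{sgn}(H-H')=\epsilon_\kappa$ on that event. Now (11) completes the proof. ∎

## Appendix C. Proof of Theorem 3

Put $w_n=(\log p/n)^{1/2}$. The assumptions give $w_n\to0$, $\log s=o(\log p)$, and
$$3T_*/(2s)\sim\sqrt{2\alpha}\,\sigma w_n.\tag{17}$$

**Estimated scores.** Bitouzé, Laurent and Massart (1999) proved that the Kaplan–Meier estimator satisfies
$$\mathrm{pr}\Big\{\sqrt n\sup_y\mathrm{pr}(C>y)\,|\widehat F(y)-F(y)|>x\Big\}\le2.5\,e^{-2x^2+Kx}.$$
Let $\bar G(y)=\mathrm{pr}(C\ge y)$. Almost surely no failure occurs at an atom of $C$, so taking left limits gives the same bound with weight $\bar G$. Moreover $\bar G(Y_i^*)\ge\bar G(C_i)$, and $E\min\{1,a/\bar G(C)\}\le a\log(e/a)$ for $0<a\le1$. Hence
$$\frac1n\sum_i|\widehat{\mathcal F}_i-\mathcal F_i|=O_P(n^{-1/2}\log n)=o_P(w_n).$$
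We may therefore use the true scores for all $k$ simultaneously. Up to $O(1/n)$, $\widehat\rho_k$ is then a bounded U-statistic of order two with mean $\rho_k$.

**Active covariates.** Hoeffding's inequality for U-statistics and a union bound give
$$\max_{k\in\mathcal D}|\widehat\rho_k-\rho_k|=O_P\{(\log s/n)^{1/2}\}=o_P(w_n).\tag{18}$$

**Inactive covariates.** The linear part of the U-statistic is
$$S_k=\frac{12}n\sum_i(U_{ki}-\tfrac12)(\mathcal F_i-\tfrac12).$$
Its degenerate part $D_k$ has a bounded kernel, so $\mathrm{pr}(n|D_k|>x)\le Ke^{-x/K}$ (Arcones and Giné 1993, Proposition 2.3). Thus $\max_k|D_k|=O_P(w_n^2)=o_P(w_n)$.

Given the scores, the $S_k$ are independent and identically distributed. They have variance $\{\sigma^2+o_P(1)\}/n$ and summands bounded by $3/n$. Kolmogorov's exponential bounds (Petrov 1995, Chapter 7) apply to a sum $S$ of independent centred variables, each bounded by $m$, with total variance $v$. They give $\log\mathrm{pr}(|S|>x\sqrt v)\sim-x^2/2$ when $x\to\infty$ and $xm/\sqrt v\to0$. Hence, for fixed $\alpha'>0$,
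$$\mathrm{pr}\big(|S_k|>\sqrt{2\alpha'}\,\sigma w_n\mid\mathcal F_1,\dots,\mathcal F_n\big)=p^{-\alpha'+o_P(1)} .$$

For (i), choose $1<\alpha'<\alpha$. With probability tending to one, no inactive $|S_k|$ exceeds this level. By (3), (17) and (18), every active covariate with $|\rho_k|=r$ has $|\widehat\rho_k|\ge\{\sqrt{2\alpha}-o_P(1)\}\sigma w_n$. Both assertions follow.

For (ii), use Example 1 with $T=T_*$, and choose $\alpha<\alpha'<1$. Every active $|\widehat\rho_k|$ is at most $\{\sqrt{2\alpha}+o_P(1)\}\sigma w_n$. The number of inactive $|S_k|$ above $\sqrt{2\alpha'}\,\sigma w_n$ is conditionally binomial with mean $p^{1-\alpha'+o_P(1)}$. Since $\log n=o(\log p)$, this number exceeds $n$ with probability tending to one. ∎
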